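# Identification and optimal estimation of longitudinal front-door effects when the mediator is a latent diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The longitudinal front-door criterion requires the mediator values recorded at study visits to carry the whole effect of exposure. Often it is plausible only that a biological process carries the effect, and this process continues between visits and is assayed with error. We determine what can then be learned when the process is a smooth elliptic diffusion. Exposure-outcome confounding, feedback and the dependence of the outcome on the mediator path are unrestricted. Mechanisms fall into three types. For the first, the usual front-door functional is valid, but this type contains no stable mediator that responds to exposure. For the other two, no design with a bounded number of visits identifies the effect. If exposure acts through a gradient field, as it always does for a scalar mediator, randomly timed visits with a finite expected number of assays identify the effect exactly. They give root-$n$ inference for parametric mechanisms and nearly root-$n$ rates for very smooth nonparametric ones. In every remaining case, the minimax rate over all adaptive designs with $O(n)$ noisy assays is $n^{-1/4}$, even if the mechanism is known.

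*Keywords:* front-door adjustment; continuous time; measurement error; minimax rate; study design

## 1 Introduction

The front-door criterion of Pearl (1995) identifies a causal effect under unmeasured confounding by means of an unconfounded variable that mediates the effect completely. Sjölander and Bellocco (2013) extended it to time-varying exposures. Breum et al. (2025) constructed nonparametric efficient estimators of the resulting functional and applied them to a trial of peanut consumption, with antibody levels as the mediator.

That application raises a difficulty particular to longitudinal studies. The antibodies were measured four times in about five years. One may believe that consumption affects allergy only through the immune process, yet doubt that it does so only through four assay results. Breum et al. name the gap between the measurements and the process as one of their two main concerns about identification. This paper asks when the gap matters, whether a different measurement design can close it, and at what cost.

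Discrete measurement is known to distort mediation analyses (Aalen et al., 2016) and g-methods (Zhang et al., 2011). Sun and Crawford (2023) calculate the bias of the g-formula in a linear diffusion model, and ask for designs that optimally balance subjects against repeated measurements. For the front-door criterion, Ghassami et al. (2021) identify a point-exposure effect from proxies of a hidden mediator under completeness conditions. Wendland et al. (2026) use a conditional front-door argument in observable state-space models. Mareis and Drton (2026) optimize measurement costs in a linear front-door model. We are not aware of a necessary and sufficient condition for identification, or a minimax rate, when a diffusion mediator is seen only at visits.

We obtain both. The answer depends on a vector field $f$ and a function $w$, defined in (2) from the dynamics of the mediator.

| Type | Condition | Worst-case ambiguity under the best fixed schedule of $K$ exact measurements | Minimax rate with $O(n)$ noisy assays |
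|---|---|---|---|
| I | $f$ a gradient, $w$ constant | none | $n^{-1/2}$ |
| II | $f$ a gradient, $w$ not constant | order $K^{-1}$ | $n^{-1/2}$ |
| III | $f$ not a gradient | order $K^{-1/2}$ | $n^{-1/4}$ |

The lower bounds hold for each individual mechanism. The rates are attained when the mechanism is unknown within a regular parametric family. Over smooth nonparametric classes, the rate for type III is unchanged and the other exponents approach $1/2$ as smoothness increases.

Several ingredients come from other fields. The curl of $f$ and the gradient of $w$ are, in essence, the invariants by which Clark (1991) characterized diffusions with the same bridges. The Lévy area is the obstruction to fast pathwise approximation found by Clark and Cameron (1980). Our designs adapt three Monte Carlo devices: the Poisson estimator (Wagner, 1987; Beskos et al., 2006), randomized debiasing (Blanchet and Glynn, 2015) and multilevel sampling (Giles, 2008). A gradient condition is a familiar sufficient condition for exact simulation. We show that here it is necessary for root-$n$ estimation, whatever the design and the estimator.

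Section 2 gives the model and the identification theorem. Section 3 develops weighted representations of the target. Section 4 presents the estimators and the minimax theorem, and Section 5 discusses limitations. Proofs are collected in the Supplementary Materials.

## 2 Preliminaries

### 2.1 Set-up and notation

Visits are scheduled at times $0,1,\dots,T+1$. The exposure $A_t\in\{0,1\}$ is in force on $[t,t+1)$ for $t=0,\dots,T$. The mediator is a process $X(s)\in\mathbb R^p$, and the outcome $Y\in[0,1]$ is recorded at the end. An unmeasured variable $U$, with values in an arbitrary space, contains all other causes of exposure and outcome.

**Assumption 1 (Front-door structure).** For a Brownian motion $B$ independent of $(U,X(0))$ and measurable maps $F_0,\dots,F_T,F_Y$,
$$
\begin{aligned}
dX(s)&=b_{A_t}(X(s))\,ds+\Sigma^{1/2}(X(s))\,dB(s),\qquad t\le s<t+1,\\
A_t&=F_t\big(U,X|_{[0,t]}\big),\qquad Y=F_Y(U,X).
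\end{aligned}\tag{1}
$$

Exposure may therefore respond to the unobserved mediator history, and the outcome may depend on the whole path. We call $\eta=(b_0,b_1,\Sigma)$ the *mechanism*. A common $\Sigma$ under both exposures is the continuous-time form of mediator positivity.

Let $k=\lfloor p/2\rfloor+3$. Write $\|\cdot\|_{C^k}$ for the largest supremum norm on $\mathbb R^p$ of the derivatives of order at most $k$.

**Assumption 2 (Regularity and positivity).** For a constant $C_0\ge2$, we have $\|\eta\|_{C^k}\le C_0$, $\Sigma\ge I/C_0$, $|X(0)|\le C_0$, and $P(A_0=a)\ge1/C_0$ for $a=0,1$.

Let $\mathcal P(\eta)$ be the set of models $P$ with mechanism $\eta$ that satisfy these assumptions. Fix a regime $\bar a=(a_0,\dots,a_T)$, and let $X^{\bar a}$ solve (1) with $a_t$ in place of $A_t$. The target is
$$
\Psi(P)=\mathbb E\{Y(\bar a)\}=\mathbb E\{F_Y(U,X^{\bar a})\}.
$$

**Assumption 3 (Assays).** An assay at time $s$ returns $X(s)+\varepsilon$. The errors are i.i.d., independent of everything else, and satisfy $\mathbb E\varepsilon=0$ and $\mathbb E e^{u\cdot\varepsilon}\le e^{C_0|u|^2}$ for all $u$.

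Several assays may be made at one visit. Assays are *exact* if $\varepsilon=0$. Our estimators do not use the error law.

A *design* records the exposures and outcomes of $n$ independent subjects and makes an almost surely finite sequence of assays. The subject and time of each assay, and the decision to stop, may depend on a random seed, all exposures and outcomes, and all earlier results. This includes retrospective use of stored samples. The lower bounds cover all such designs, while the designs we propose can be run prospectively.

### 2.2 Identification from a bounded number of visits

Define
$$
f=\Sigma^{-1}(b_1-b_0),\qquad v=\tfrac12 f\cdot(b_0+b_1),\qquad w=v+\tfrac12\operatorname{tr}(\Sigma\nabla f),\tag{2}
$$
and classify $\eta$ as in the table above. When $f$ is a gradient, write $f=\nabla V$ with $V(0)=0$.

Type I means that the exposed process is a Doob transform of the unexposed one; constant coefficients are an example. The field $f$ is a gradient if $p=1$, if the process is reversible under both exposures, or if $\Sigma$ and $b_1-b_0$ are constant. Type III arises when exposure changes how one biomarker drives another without a reciprocal change. An example is $\Sigma=I$ and $b_1-b_0=(0,\tanh x_1)$.

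Suppose $X(0)$ and $M_t=X(t+1)$ are measured exactly, and let $p_a$ be the unit-time transition density under exposure $a$. In the weighted form given by Breum et al. (2025), the longitudinal front-door functional is
$$
\Psi_F(P)=\mathbb E\left[Y\prod_{t=0}^T\frac{p_{a_t}\{X(t),X(t+1)\}}{p_{A_t}\{X(t),X(t+1)\}}\right].\tag{3}
$$

**Theorem 1 (Identification).** *Fix a mechanism $\eta$ and let assays be exact. The following are equivalent.*

1. *The mechanism is of type I.*
2. *$\Psi_F(P)=\Psi(P)$ for all $P\in\mathcal P(\eta)$.*
3. *Some design with a bounded number of visits per subject identifies $\Psi$ in $\mathcal P(\eta)$.*

*Otherwise, for every fixed schedule of $K$ visits, two models in $\mathcal P(\eta)$ give the same data distribution while their targets differ by at least $cK^{-1}$ in type II and $cK^{-1/2}$ in type III. The constant $c>0$ does not depend on the schedule or on $K$. Both orders are sharp for equally spaced refinements of the scheduled visits.*

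The proof is in Section S3. Its counterexamples have exposure probabilities between $1/4$ and $3/4$ even given $U$, so they do not exploit a lack of positivity. In type II, the functional (3) is already biased for an outcome that increases with a cumulative quantity, namely $\int_0^1w(X(s))\,ds$.

The next result excludes type I for biomarkers that settle into an equilibrium.

**Corollary 1.** *If the mediator is positive recurrent under each constant exposure and $b_0\ne b_1$, then no design with a bounded number of visits identifies $\Psi$ in $\mathcal P(\eta)$.*

### 2.3 Interpretation with a direct effect

Suppose $F_Y$ also depends on the exposures. Substituting $A_t=F_t(U,X|_{[0,t]})$ again gives a function of $(U,X)$, so all our results apply. The target is then the mean outcome when only the exposure entering the drift is set to $\bar a$. This corresponds to the indirect-effect interpretations of Fulcher et al. (2020) and Breum et al. (2025).

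## 3 Representations of the target

### 3.1 A representation using the whole path

Put $D_t=a_t-A_t$, $D_{-1}=D_{T+1}=0$ and $D(s)=D_{\lfloor s\rfloor}$. Define
$$
H(\eta)=\exp\left[\int_0^{T+1}D(s)\{f(X(s))\cdot dX(s)-v(X(s))\,ds\}\right].
$$
The following change of measure is standard in continuous-time causal inference; compare Røysland (2011).

**Lemma 1.** *For $P\in\mathcal P(\eta)$, we have $\Psi(P)=\mathbb E\{H(\eta)Y\}$. If $f=\nabla V$, then*
$$
H(\eta)=\prod_{t=0}^{T+1}e^{(D_{t-1}-D_t)V(X(t))}\ \exp\left\{-\int_0^{T+1}D(s)w(X(s))\,ds\right\}.\tag{4}
$$

### 3.2 An exact representation using random visits

We first remove the measurement error, following Blanchet and Glynn (2015). At a visit at time $s$, independently draw $J$ with
$$
P(J=j)=\pi_j=(1-2^{-3/2})2^{-3j/2},\qquad j\ge0,
$$
and make $2^{J+1}$ assays. Their expected number is below $4.5$. Let $M^{(1)}$ be the first result, and let $M'$ and $M''$ be the means of the two halves. For a function $\varphi$, set
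$$
\langle\varphi\rangle_s=\varphi(M^{(1)})+\frac1{\pi_J}\left\{\varphi\Big(\frac{M'+M''}2\Big)-\frac{\varphi(M')+\varphi(M'')}2\right\}.
$$
For fixed $\vartheta>0$, let $|\varphi|_x=\sup_u e^{-\vartheta|u|}\{|\varphi(x+u)|+|\nabla^2\varphi(x+u)|\}$.

**Lemma 2.** *There is a variable $E_s$, depending only on $J$ and the errors at the visit, with $\mathbb EE_s^2\le C$, such that every $\varphi\in C^2$ with $|\varphi|_0<\infty$ satisfies*
$$
|\langle\varphi\rangle_s|\le E_s|\varphi|_{X(s)},\qquad \mathbb E\{\langle\varphi\rangle_s\mid U,X\}=\varphi(X(s)).
$$

Next, add visits at the points of an independent Poisson process $\Pi$ on $[0,T+1]$, with any rate $\lambda>0$. They are needed only while $D(s)\ne0$. Use the replication rule at every visit, and define
$$
\widehat H(\eta)=\prod_{t=0}^{T+1}\big\langle e^{(D_{t-1}-D_t)V}\big\rangle_t\ \prod_{s\in\Pi}\big\langle1-D(s)w/\lambda\big\rangle_s.\tag{5}
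$$

**Theorem 2 (Random-visit front-door formula).** *If $\eta$ is of type I or II and $P\in\mathcal P(\eta)$, then*
$$
\Psi(P)=\mathbb E\{\widehat H(\eta)Y\},\qquad \mathbb E\widehat H(\eta)^2\le C.
$$

The number of visits in (5) has a finite mean but no upper bound. By Theorem 1, this feature cannot be removed in type II.

### 3.3 An approximate representation for every type

Let $\delta$ be the reciprocal of an integer and put $s_i=i\delta$. At each $s_i\in[0,T+1]$, make two batches of $1/\delta$ assays, with means $M_i$ and $M_i'$. Define
$$
H_\delta(\eta)=\exp\left[\sum_{s_i<T+1}D(s_i)\{f(M_i')\cdot(M_{i+1}-M_i)-\delta\,v(M_i')\}\right].
$$
Separate batches keep the error in the integrand independent of the error in the increment.

**Lemma 3.** *Let $P\in\mathcal P(\eta)$, and let $\eta'$ satisfy the bounds of Assumption 2. Then*
$$
\|H_\delta(\eta')-H(\eta')\|_{L^2(P)}\le C\sqrt\delta,\qquad \|H(\eta')-H(\eta)\|_{L^2(P)}\le C\|\eta'-\eta\|_{C^k}.
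$$

The results of this section are proved in Section S1.

## 4 Estimation

### 4.1 Estimation of the mechanism

The mechanism is now unknown within a class $\mathcal H$ whose members satisfy Assumption 2. Write $\mathcal P(\mathcal H)=\bigcup_{\eta\in\mathcal H}\mathcal P(\eta)$.

**Assumption 4 (Mechanism class).** For a ball $\mathcal B\subset\mathbb R^p$ and some $\gamma\in[0,1/8]$,
$$
\|\eta-\eta'\|_{C^k}\le C\|\eta-\eta'\|_{L^2(\mathcal B)}^{1-\gamma}\qquad(\eta,\eta'\in\mathcal H).
$$

There are two main examples.

* *Regular parametric families* have $\gamma=0$. By this we mean that $\theta$ ranges over a compact convex Euclidean set, $\theta\mapsto\eta_\theta$ is twice continuously differentiable in the $C^k$ norm, and $|\theta-\theta'|\le C\|\eta_\theta-\eta_{\theta'}\|_{L^2(\mathcal B)}$.
* *Nonparametric classes* that are bounded in $C^m$, and whose members agree outside $\mathcal B$, satisfy the inequality with $\gamma=(k+p/2)/(m+p/2)$. This is the Gagliardo–Nirenberg inequality. The ball may be arbitrarily large, and $\gamma\to0$ as $m\to\infty$.

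Let $h=h_0n^{-\gamma}$ for a small constant $h_0$. Add visits at $1/2$, at $1/2+h$, and at a uniform time $\tau$ between them. With $x=X(1/2)$, $y=X(\tau)$ and $z=X(1/2+h)$, define the residual
$$
r_a(\eta)=\left(\frac{z-x}h-b_a(y),\ \ \frac{(z-x)(z-x)^\top}h-(y-x)b_a(y)^\top-b_a(y)(y-x)^\top-\Sigma(y)\right).
$$

Let $\mathbb K$ be the Hilbert space of functions $u$ for which $(1+|x|^2)^{-p}u$ belongs to the $L^2$-Sobolev space of order $k$. For $u\in\mathbb K$, each coordinate of $1(A_0=a)u(x)r_a(\eta)$ expands into finitely many products of functions of $x$, $y$ and $z$ separately. Replace each factor by its version $\langle\cdot\rangle$ at the corresponding visit.

This gives an observable vector $\mathsf g(\eta)$ of linear functionals of $u$, indexed by $a$ and the coordinate. Put $\Gamma_n(\eta)=\mathbb P_n\mathsf g(\eta)$, where $\mathbb P_n$ is the sample mean. Let $\hat\eta\in\mathcal H$ minimize the dual Hilbert norm $\|\Gamma_n(\eta)\|$ to within $1/n$.

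**Lemma 4.** *Under Assumptions 1–4, uniformly over $\mathcal P(\mathcal H)$,*
$$
\big(\mathbb E\|\hat\eta-\eta\|_{C^k}^2\big)^{1/2}\le Cn^{-1/2+2\gamma}.
$$

This step uses no outcome data.

### 4.2 Proposed estimators

**Random-visit estimator.** Suppose $\mathcal H$ contains only types I and II. Give each subject the scheduled visits, the Poisson visits and the three visits of Section 4.1. This takes fewer than $4.5\{T+5+\lambda(T+1)\}$ assays per subject on average. Define
$$
\hat\psi_n^{RV}=\mathbb P_n\{\widehat H(\hat\eta)Y\}.
$$

**Multilevel estimator.** For general $\mathcal H$, obtain $\hat\eta$ from a fixed fraction of the subjects. Choose $L$ so that $4^L$ is of order $n$, with a small constant. For $l=0,\dots,L$, assign a separate group of $n_l=\lceil2^{3(L-l)/2}\rceil$ subjects to the design of Section 3.3 with $\delta=2^{-l}$. Discarding measurements gives the design at level $l-1$ for the same subjects. Define
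$$
\hat\psi_n^{ML}=\mathbb P_{n_0}\{H_1(\hat\eta)Y\}+\sum_{l=1}^L\mathbb P_{n_l}\big[\{H_{2^{-l}}(\hat\eta)-H_{2^{-l+1}}(\hat\eta)\}Y\big],
$$
where $\mathbb P_{n_l}$ averages over group $l$.

### 4.3 Large sample properties

**Theorem 3 (Rate and asymptotic linearity).** *Suppose Assumptions 1–4 hold and $\mathcal H$ contains only types I and II. Then*
$$
\sup_{P\in\mathcal P(\mathcal H)}\mathbb E|\hat\psi_n^{RV}-\Psi(P)|\le Cn^{-1/2+2\gamma}.
$$
*In a regular parametric family with the true $\theta$ in the interior, $\hat\psi_n^{RV}$ is asymptotically linear with the square-integrable influence function*
$$
\widehat H(\eta_\theta)Y-\Psi(P)-\mathbb E\{Y\partial_\theta\widehat H(\eta_\theta)\}^\top(\dot\Gamma^*\dot\Gamma)^{-1}\dot\Gamma^*\mathsf g(\eta_\theta),\tag{6}
$$
*where $\dot\Gamma=\mathbb E\,\partial_\theta\mathsf g(\eta_\theta)$ and $\dot\Gamma^*$ is its adjoint.*

Wald intervals can thus be based on the sample variance of the plug-in version of (6). No model for the exposure or the outcome is fitted. By contrast, Theorem 1 shows that in type II a schedule shared by all subjects needs of order $\sqrt n$ visits per subject to bring its worst-case identification error down to $n^{-1/2}$.

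For a fixed $\kappa>0$, define
$$
\mathcal R_n(\mathcal H)=\inf_{\text{designs}}\ \inf_{\hat\psi}\ \sup_{P\in\mathcal P(\mathcal H)}\mathbb E|\hat\psi-\Psi(P)|.
$$
The first infimum runs over all designs whose expected total number of assays is at most $\kappa n$ under each $P\in\mathcal P(\mathcal H)$.

**Theorem 4 (Minimax dichotomy).** *Suppose Assumptions 1–4 hold and the errors are Gaussian with nonsingular covariance. There are constants $c,C>0$ such that the following hold for all large $n$.*

1. *If $\mathcal H$ contains only types I and II, then $cn^{-1/2}\le\mathcal R_n(\mathcal H)\le Cn^{-1/2+2\gamma}$.*
2. *If $\mathcal H$ contains a mechanism of type III, then $cn^{-1/4}\le\mathcal R_n(\mathcal H)\le Cn^{-1/4}$.*

*In particular, for a known mechanism or a regular parametric family, root-$n$ estimation is possible if and only if $\Sigma^{-1}(b_1-b_0)$ is a gradient throughout $\mathcal H$.*

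Section S2 proves Lemma 4, Theorem 3 and the upper bounds, for every error law satisfying Assumption 3. Section S3 proves the lower bounds.

The exponent $1/4$ has a short explanation. In type III, exposure changes the law of the small loops that the mediator traces over intervals of length $\delta$. An outcome that responds to these loops can carry an effect of order $\sqrt\delta$. Each noisy assay supplies information of order at most $\delta^2$ about that response, so $O(n)$ assays cannot reliably detect it when $\delta$ is a small multiple of $n^{-1/2}$. The same exponent occurs in the different problem of estimating volatility from one noisy path (Gloter and Jacod, 2001).

## 5 Concluding remarks

Complete mediation by a stable process does not, by itself, justify front-door adjustment for its values at scheduled visits. For one biomarker, or for several on which exposure acts through a gradient, the problem can be repaired by design at a bounded expected cost per subject. For other multivariate mediators, every design with such a budget loses half of the parametric exponent. Adding biomarkers can therefore make complete mediation more credible while making estimation much harder. Which case applies depends only on the mechanism, which can be studied before outcomes are collected.

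The results have limitations. We retain the assumption that the mediator is unconfounded. We also take it to be a time-homogeneous diffusion with bounded coefficients, which excludes unbounded linear drifts. Replicate errors must be independent and centred. The weights (5) can be negative, and we have neither optimized constants nor studied finite-sample performance. Finally, the lower bound in type III uses outcomes that are sensitive to fine features of the path. The optimal rate under smoothness restrictions on $F_Y$ remains open.

---

# Supplementary Materials

Constants $c,C>0$ may change from line to line and never depend on $n$, $\delta$ or $K$. We write $O_*(a)$ for a variable whose $L^q$ norm is at most $C_qa$ for every finite $q$, uniformly in the starting point. We use the Burkholder–Davis–Gundy inequality freely. We also use that integrals of bounded predictable processes against $X$, and $X^\#=\sup_s|X(s)|$, have exponential moments of all orders.

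Two classical facts hold for the diffusion with a fixed exposure under Assumption 2.

* **(F1)** For $0<s\le1$, its transition density is at least $cs^{-p/2}\exp(-C|y-x|^2/s)$ (Aronson, 1968).
* **(F2)** Started from $x$, the total variation distance between the law of $X(s)$ and $N\{x,s\Sigma(x)\}$ tends to zero as $s\to0$, uniformly in $x$. This follows from the parametrix expansion (Friedman, 1964, Chapter 1).

## S1 Proofs of the representations

### Proof of Lemma 1

Let $\phi(s)=D(s)(\Sigma^{1/2}f)(X(s))$. On $[t,t+1)$, we have $\Sigma^{1/2}\phi=b_{a_t}-b_{A_t}$. Also, $b_{a_t}+b_{A_t}=b_0+b_1$ whenever $D_t\ne0$. Hence
$$
\log H=\int\phi\cdot dB-\tfrac12\int|\phi|^2ds.
$$
Since $\phi$ is bounded, Girsanov's theorem applies in the filtration generated by $U$, $X(0)$ and $B$. Under $H\,dP$, the law of $(U,X(0))$ is unchanged, and $X$ solves the equation for $X^{\bar a}$ with a Brownian motion independent of this pair. By uniqueness, $(U,X)$ then has the law of $(U,X^{\bar a})$. This proves the first claim. Itô's formula for $V(X)$ on each unit interval gives (4). ∎

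### Proof of Lemma 2

Let $\varepsilon^{(1)},\bar\varepsilon',\bar\varepsilon''$ be the errors of $M^{(1)},M',M''$. Taylor's theorem gives the stated bound with
$$
E_s=e^{\vartheta|\varepsilon^{(1)}|}+\pi_J^{-1}|\bar\varepsilon'-\bar\varepsilon''|^2e^{\vartheta(|\bar\varepsilon'|+|\bar\varepsilon''|)}.
$$
Given $J=j$, the second term has second moment at most $C\pi_j^{-2}4^{-j}$. Since $\sum_j\pi_j^{-1}4^{-j}<\infty$, we have $\mathbb EE_s^2\le C$.

Condition on $(U,X)$, and let $\mu_j$ be the expectation of $\varphi$ at a mean of $2^j$ assays. The expectation of $\langle\varphi\rangle_s$ is $\mu_0+\sum_j(\mu_{j+1}-\mu_j)=\lim_j\mu_j$. This equals $\varphi(X(s))$ by uniform integrability. ∎

### Proof of Theorem 2

We have $|V(x)|\le C|x|$, and $\nabla V$, $\nabla^2V$, $w$ and $\nabla^2w$ are bounded. For large enough $\vartheta$, the functions used at scheduled visits therefore satisfy $|\varphi|_x\le Ce^{C|x|}$. Those used at Poisson visits satisfy $|\varphi|_x\le C$. Their differences under two mechanisms $\eta',\eta''$ of type I or II obey the same bounds, multiplied by $\|\eta'-\eta''\|_{C^k}$.

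Let $N$ be the number of Poisson points. Lemma 2 and telescoping give
$$
|\widehat H(\eta')|\le F,\qquad|\widehat H(\eta')-\widehat H(\eta'')|\le F\|\eta'-\eta''\|_{C^k},\qquad F=C^{N+1}e^{CX^\#}\prod_sE_s,\tag{S1}
$$
where the product runs over the visits in (5). Given $X$ and $\Pi$, the $E_s$ are independent with bounded second moments. Thus $\mathbb EF^2\le C$.

Averaging over assays replaces each $\langle\varphi\rangle_s$ in (5) by $\varphi(X(s))$. The identity $\mathbb E\prod_{s\in\Pi}\{1+u(s)\}=\exp(\lambda\int u)$ then shows that $\mathbb E(\widehat H\mid U,X)$ equals (4). Lemma 1 completes the proof. ∎

### Proof of Lemma 3

Let $f',v'$ be the functions in (2) for $\eta'$. Write $M_i=X(s_i)+\bar\varepsilon_i$ and $\phi_i=D(s_i)f'(M_i')$, with $\phi_i=0$ for $s_i\notin[0,T+1)$. Summation by parts gives
$$
\log H_\delta(\eta')=\sum_i\phi_i\cdot\{X(s_{i+1})-X(s_i)\}-\delta\sum_iD(s_i)v'(M_i')+\sum_i\bar\varepsilon_i\cdot(\phi_{i-1}-\phi_i).
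$$
Adjoin the errors to the initial $\sigma$-field. The first two sums are then integrals with bounded predictable integrands. These integrands differ from those of $\log H(\eta')$ by $O_*(\sqrt\delta)$, so the integrals do too.

Given everything except the $\bar\varepsilon_i$, the last sum is sub-Gaussian with variance proxy $C\delta\sum_i|\phi_{i-1}-\phi_i|^2$. This is bounded by a constant because $f'$ is bounded. It is also $O_*(\delta)$, because $D$ has at most $T+2$ jumps and $\sum_i|M_i'-M_{i-1}'|^2=O_*(1)$.

Thus $\log H_\delta(\eta')-\log H(\eta')=O_*(\sqrt\delta)$, and both logarithms have uniformly bounded exponential moments of every order. The first claim follows from $|e^x-e^y|\le|x-y|(e^x+e^y)$ and Hölder's inequality. The second follows in the same way from $\log H(\eta')-\log H(\eta)=O_*(\|\eta'-\eta\|_{C^k})$. ∎

## S2 Proofs of the upper bounds

### Proof of Lemma 4

*Sampling error.* Bounded sets of $C^k$ functions are bounded in $\mathbb K$. Since $k>p/2+2$, Sobolev embedding bounds $u$ and its first two derivatives at $x$ by $C(1+|x|)^{2p}\|u\|_{\mathbb K}$.

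Each term of $\mathsf g(\eta')$ is therefore a random rank-one bilinear form on $\mathbb K\times\mathbb K$. It is evaluated at $u$ and at either a coordinate of $\eta'$ or the constant $1$. By Lemma 2 and independence across the three visits, its Hilbert–Schmidt norm has second moment at most $Ch^{-2}$. Put $\Gamma=\mathbb E\mathsf g$. The variance formula for means in a Hilbert space gives
$$
\mathbb E\sup_{\eta'\in\mathcal H}\|\Gamma_n(\eta')-\Gamma(\eta')\|^2\le C/(nh^2).\tag{S2}
$$
Itô's formula gives $\mathbb E\{r_a(\eta)\mid X(1/2),A_0=a\}=0$, so $\Gamma(\eta)=0$. By (S2) and the definition of $\hat\eta$,
$$
\mathbb E\|\Gamma(\hat\eta)\|^2\le Cn^{2\gamma-1}.
$$

*Inversion.* Fix $\eta'\in\mathcal H$. Put $g_a=(b_a-b_a',\Sigma-\Sigma')$ and $e=\|\eta-\eta'\|_{C^k}$. Since $X(\tau)-X(1/2)=O_*(\sqrt h)$,
$$
\big|\mathbb E\{r_a(\eta')\mid X(1/2)=x,A_0=a\}-g_a(x)\big|\le C\sqrt h\,e.
$$
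Let $Q^2=\sum_a\mathbb E\{1(A_0=a)|g_a(X(1/2))|^2\}$. Evaluate each coordinate of $\Gamma(\eta')$ at the corresponding coordinate of $g_a$, and sum. This gives
$$
Q^2\le Ce\{\|\Gamma(\eta')\|+\sqrt h\,Q\}.
$$
By (F1) and Assumptions 2 and 4, $e\le CQ^{1-\gamma}$. Hence
$$
Q^{1+\gamma}\le C_1\{\|\Gamma(\eta')\|+\sqrt h\,Q\}.
$$
Choose $h_0\le1/2$ with $2C_1\sqrt{h_0}\le1$. If $\gamma=0$ or $Q\ge n^{-1/2}$, then $C_1\sqrt h\,Q\le Q^{1+\gamma}/2$, so
$$
Q^{1+\gamma}\le2C_1\|\Gamma(\eta')\|.\tag{S3}
$$
In all cases, $e\le C\|\Gamma(\eta')\|^{(1-\gamma)/(1+\gamma)}+Cn^{-(1-\gamma)/2}$. Apply this at $\hat\eta$. Jensen's inequality and $(1/2-\gamma)(1-\gamma)/(1+\gamma)\ge1/2-2\gamma$ finish the proof. ∎

### Proof of Theorem 3

By (S1),
$$
|\hat\psi_n^{RV}-\Psi|\le|\mathbb P_n\{\widehat H(\eta)Y\}-\Psi|+(\mathbb P_nF)\|\hat\eta-\eta\|_{C^k}.
$$
The rate follows from Theorem 2, Lemma 4 and the Cauchy–Schwarz inequality.

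In a regular parametric family, $h$ is fixed and $\hat\theta-\theta=O_p(n^{-1/2})$. Inequality (S3) gives $\|\Gamma(\eta_{\theta'})\|\ge c|\theta'-\theta|$, so $\dot\Gamma$ is injective. Since $\mathsf g$ is affine in $\eta$, the bilinear-form bound behind (S2) gives
$$
\Gamma_n(\eta_{\theta'})=\Gamma_n(\eta_\theta)+\dot\Gamma(\theta'-\theta)+O_p(n^{-1}),
$$
uniformly over $|\theta'-\theta|=O(n^{-1/2})$. Minimizing the Hilbert norm yields
$$
\hat\theta-\theta=-(\dot\Gamma^*\dot\Gamma)^{-1}\dot\Gamma^*\Gamma_n(\eta_\theta)+o_p(n^{-1/2}).
$$

The argument for (S1) also gives a square-integrable envelope for the first two $\theta$-derivatives of $\widehat H(\eta_\theta)$. A Taylor expansion and the law of large numbers now give (6). The same envelopes give consistency of the plug-in variance. ∎

### Upper bounds in Theorem 4

For the first case, apply Theorem 3 to a fixed fraction of the subjects, small enough to meet the budget.

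For the second, a subject at level $l$ needs at most $C4^l$ assays. The groups together need at most $C\sum_ln_l4^l\le C4^L$ assays and $C2^{3L/2}$ subjects. The budget is met if the constants in Section 4.2 are small enough.

Condition on $\hat\eta$. By Lemma 3, the variance of $\hat\psi_n^{ML}$ is at most
$$
C\sum_{l=0}^L2^{-l}/n_l\le C2^{-L}.
$$
Its mean telescopes to the expectation of $H_{2^{-L}}(\hat\eta)Y$ for a new subject. By Lemmas 1 and 3, this lies within $C2^{-L/2}+C\|\hat\eta-\eta\|_{C^k}$ of $\Psi$. Since $2^{-L/2}$ is of order $n^{-1/4}$ and $\gamma\le1/8$, Lemma 4 gives the result. ∎

## S3 Proofs of non-identification and the lower bounds

In Sections S3.1 and S3.2, fix a mechanism of type II or III. Put $\nu=3/2$ in type II and $\nu=1$ in type III. Let $a'=1-a_0$. Write $P_x^\circ$ and $P_x^*$ for the laws of the diffusion started at $x$ with drifts $b_{a'}$ and $b_{a_0}$, respectively.

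### S3.1 One short interval

We first construct a bounded score that is centred given the endpoints under one exposure, but is shifted by the other exposure.

**Lemma S1.** *There is a bounded continuous function $\rho\ge0$, not identically zero, with the following property. For each $\epsilon>0$, there is $\alpha<\infty$ such that, for all small $\delta$, a measurable function $S$ of the path on $[0,\delta]$ satisfies (i) and (ii) for every $x$. Here*
$$
G=\Big\{\sup_{s\le\delta}|X(s)-X(0)|\le\alpha\sqrt\delta\Big\},\qquad m=\mathbb E_x^*\{S\mid X(\delta)\}.
$$

(i) *$|S|\le2$, $S=0$ off $G$, and $\mathbb E_x^\circ\{S\mid X(\delta),1_G\}=0$.*

(ii) *$\mathbb E_x^*m\ge\delta^\nu\{\rho(x)-\epsilon\}$ and $\mathbb E_x^*m^2\le C\delta^{2\nu}$.*

*Proof.* Relabelling the exposures changes only the signs of $f,v,w$, so assume $a_0=1$. Work under $P_x^\circ$, and put $\Delta_s=X(s)-x$. The log likelihood ratio of $P_x^*$ on $[0,\delta]$, and its approximation along the chord, are
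$$
\Lambda=\int_0^\delta f(X)\cdot dX-\int_0^\delta v(X)\,ds,\qquad Z=\int_0^1\{f(x+u\Delta_\delta)\cdot\Delta_\delta-\delta w(x+u\Delta_\delta)\}\,du.
$$
Both are $O_*(\sqrt\delta)$ and have bounded exponential moments. The variable $Z$ depends only on the endpoints. Let $R=\Lambda-Z$ and $\beta_u=\delta^{-1/2}\Sigma^{1/2}(x)B(\delta u)$ for $0\le u\le1$. Then $\Delta_{\delta u}=\sqrt\delta\,\beta_u+O_*(\delta)$.

*Step 1: expansion.* In type III, let $\omega_{ij}=\partial_if_j-\partial_jf_i$. This does not vanish identically, by the Poincaré lemma. Expand $f$ at $x$, and apply Itô's product rule to the symmetric part of $\nabla f(x)$. This gives
$$
\Lambda=f(x)\cdot\Delta_\delta+\tfrac12\sum_{i,j}\partial_if_j(x)\Delta_\delta^i\Delta_\delta^j-\delta w(x)+\tfrac12\sum_{i,j}\omega_{ij}(x)\int_0^\delta\Delta^i\,d\Delta^j+O_*(\delta^{3/2}).
$$
The first three terms equal $Z+O_*(\delta^{3/2})$. In type II, Itô's formula gives exactly
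$$
R=-\delta\int_0^1\{w(x+\Delta_{\delta u})-w(x+u\Delta_\delta)\}\,du.
$$
In both cases,
$$
R=\delta^\nu\{I_x(\beta)+O_*(\sqrt\delta)\},\tag{S4}
$$
where
$$
I_x(\beta)=\begin{cases}\tfrac12\sum_{i,j}\omega_{ij}(x)\int_0^1\beta^i\,d\beta^j&\text{in type III},\\[2pt]-\nabla w(x)\cdot\int_0^1(\beta_u-u\beta_1)\,du&\text{in type II}.\end{cases}
$$

*Step 2: the Gaussian limit.* The variable $\mu=\beta_{1/2}-\beta_1/2$ is centred, nondegenerate Gaussian and independent of $\beta_1$. Write $\beta$ as its piecewise linear interpolation at $0,1/2,1$ plus independent bridges. This gives
$$
q_x(\beta_{1/2},\beta_1):=\mathbb E(I_x\mid\beta_{1/2},\beta_1)=\begin{cases}\tfrac12\mu^\top\omega(x)\beta_1&\text{in type III},\\-\tfrac12\nabla w(x)\cdot\mu&\text{in type II}.\end{cases}
$$
Define $\rho(x)=\mathbb E(q_x\tanh q_x)$. It is bounded, continuous and nonnegative. It is positive wherever $\omega(x)$, respectively $\nabla w(x)$, is nonzero. Since $q_x$ is odd in $\mu$, we also have $\mathbb E(\tanh q_x\mid\beta_1)=0$.

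*Step 3: the score.* Set
$$
S^0=\tanh q_x\big(\Delta_{\delta/2}/\sqrt\delta,\ \Delta_\delta/\sqrt\delta\big),\qquad S=1_G\big[S^0-\mathbb E_x^\circ\{S^0\mid X(\delta),1_G\}\big].
$$
Then (i) holds. By (F2), the Markov property and the Lipschitz continuity of $\Sigma$, the law of $(\Delta_{\delta/2},\Delta_\delta)/\sqrt\delta$ approaches that of $(\beta_{1/2},\beta_1)$ in total variation. Hence
$$
\mathbb E_x^\circ\big|\mathbb E_x^\circ\{S^0\mid X(\delta)\}\big|=\sup_{|g|\le1}\mathbb E_x^\circ\{S^0g(\Delta_\delta)\}=o(1),
$$
uniformly in $x$. It follows that
$$
\mathbb E_x^\circ|S-S^0|\le2P_x^\circ(G^c)+o(1)\le C\alpha^{-2}+o(1).
$$
Both scores are bounded, and $S^0=\tanh q_x(\beta_{1/2},\beta_1)+O_*(\sqrt\delta)$. So (S4) and the Cauchy–Schwarz inequality give
$$
\mathbb E_x^\circ(RS)\ge\delta^\nu\{\rho(x)-C/\alpha-o(1)\}.
$$

By (i), $\mathbb E_x^\circ\{e^ZS\mid X(\delta)\}=0$. Therefore
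$$
\mathbb E_x^*m=\mathbb E_x^\circ\{(e^\Lambda-e^Z)S\}=\mathbb E_x^\circ(RS)+O(\delta^{\nu+1/2}).
$$
Taking $\alpha$ large and then $\delta$ small proves the first bound in (ii). The same centring and Bayes' formula give $m=\mathbb E_x^*\{(1-e^{-R})S\mid X(\delta)\}$. The second bound follows from (S4) and Hölder's inequality. ∎

From now on, take $\epsilon=\rho_0/2$, where
$$
\rho_0=\inf_{1/2\le s\le1}\mathbb E_0^*\rho(X(s)).
$$
This is positive by (F1). A *cell* is an open subinterval of $[1/2,1]$ of length $\delta$. For disjoint cells indexed by $j$, let $S_j,G_j,m_j$ be the quantities of Lemma S1 for the path on cell $j$.

We combine the scores through a complex product of the kind used by Salem and Zygmund (1947). It stays bounded and is affine in each score.

**Lemma S2.** *For any family of at least $1/(4\delta)$ disjoint cells, let*
$$
\xi=\frac1{4e}\operatorname{Im}\prod_j\big(1+\mathrm i\sqrt\delta\,S_j\big).\tag{S5}
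$$
*Then $|\xi|\le1/4$, and $\mathbb E_0^*\xi\ge c\delta^{\nu-1/2}$ for small $\delta$.*

*Proof.* There are at most $1/(2\delta)$ cells, so every subproduct has modulus at most $(1+4\delta)^{1/(4\delta)}\le e$. Given the endpoints, the pieces of path on different cells are independent. We may therefore replace $S_j$ by $m_j$ in the expectation.

Put $z=\sqrt\delta\sum_j|m_j|$. Telescoping twice gives
$$
\Big|\prod_j(1+\mathrm i\sqrt\delta\,m_j)-1-\mathrm i\sqrt\delta\sum_jm_j\Big|\le ez^2.
$$
By Lemma S1, $\mathbb E_0^*m_j\ge\delta^\nu\rho_0/2$ and $\mathbb E_0^*z^2\le C\delta^{2\nu-1}$. Thus $\mathbb E_0^*\xi\ge c\delta^{\nu-1/2}-C\delta^{2\nu-1}$, which suffices because $\nu>1/2$. ∎

### S3.2 Two populations under an arbitrary design

Let $\xi$ be any function of the path on $[0,1]$ with $|\xi|\le1/4$. Define $P_\xi\in\mathcal P(\eta)$ as follows.

* Take $X(0)=0$, and let $U$ consist of a fair sign $U_0$ and independent uniform variables.
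* Let $P(A_0=a'\mid U_0)=1/2+U_0/4$, and let later exposures be independent fair coins.
* Let $Y$ be Bernoulli with conditional mean $\{1+(1+2U_0)\xi(X)\}/2$.

Under the intervention, $U_0$ is independent of the path. Writing $P_0$ for the model with $\xi=0$, we obtain
$$
\Psi(P_\xi)-\Psi(P_0)=\tfrac12\mathbb E_0^*\xi.\tag{S6}
$$
In the observed population, $\mathbb E(1+2U_0\mid\bar A,X)=2\cdot1(A_0=a')$. The likelihood ratio of $(\bar A,X,Y)$ relative to $P_0$ is therefore $1+\zeta$, where
$$
\zeta=2(2Y-1)1(A_0=a')\xi(X),\qquad|\zeta|\le\tfrac12,\qquad\mathbb E_{P_0}\zeta=0.
$$

Fix a design, and let $\mathcal D$ denote its data, including the seed. Expectations in the rest of this subsection are under $P_0$.

We use the following consequence of Bayes' formula. Suppose several pieces of path are conditionally independent given the current information. The next assay chooses its target using that information, and its result depends on at most one piece and a fresh error. The pieces then remain conditionally independent, and only the assayed piece can change its conditional law.

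Apply this first with whole subjects as the pieces. The likelihood ratio of $\mathcal D$ is $\prod_i\{1+\mathbb E(\zeta_i\mid\mathcal D)\}$. Since $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$,
$$
\mathrm{KL}\big(P_0^{\mathcal D}\,\|\,P_\xi^{\mathcal D}\big)\le\sum_{i=1}^n\mathbb E\{\mathbb E(\zeta_i\mid\mathcal D)^2\}.\tag{S7}
$$

Now fix a family of cells. Let $\mathcal G_0$ be generated by the seed, all exposures and outcomes, all paths outside the cells, and all indicators $1_{G_{ij}}$. Let $\mathcal G_r$ add the first $r$ assay results, and keep it constant after the design stops. Then $\mathcal D$ is $\mathcal G_\infty$-measurable.

By the Markov property, the pieces indexed by subject and cell are independent given $\mathcal G_0$. By the observation above, they are independent given each $\mathcal G_r$. For a subject with $A_0=a'$, put $\hat S_{ij,r}=\mathbb E(S_{ij}\mid\mathcal G_r)$. Lemma S1(i) gives
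$$
\hat S_{ij,r}=0\quad\text{until subject }i\text{ is assayed in cell }j.\tag{S8}
$$
These statements hold for exact as well as noisy assays.

### S3.3 Proof of Theorem 1

In type I, (4) shows that the likelihood ratio on each unit interval is a function of its endpoints. It therefore equals the ratio of transition densities. The weight in (3) is then $H$, so statement 1 implies statement 2. Statement 2 implies statement 3 by using the scheduled visits.

*Bounded designs.* Let $\eta$ be of type II or III, and suppose each subject has at most $K$ visits. Choose $K+1$ small cells with disjoint closures, and put
$$
\xi=\tfrac14\prod_{j=1}^{K+1}\tfrac12S_j\operatorname{sign}(m_j).\tag{S9}
$$
Every subject has an unvisited cell when the design stops, and the signs are $\mathcal G_0$-measurable. Conditional independence and (S8) give $\mathbb E(\zeta_i\mid\mathcal G_\infty)=0$. Hence $P_0$ and $P_\xi$ give the same data distribution.

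On the other hand, $\mathbb E_0^*\xi=2^{-K-3}\mathbb E_0^*\prod_j|m_j|$. By Lemma S1(ii), $m$ is nonzero on a set of endpoint pairs of positive Lebesgue measure. By (F1), the endpoints of the cells have a positive joint density. Thus $\mathbb E_0^*\xi>0$, and (S6) shows that statement 3 fails.

*Fixed schedules.* Divide $[1/2,1]$ into $\max(2K,N_0)$ equal cells, where $N_0$ is a large constant. At least half contain no visit. Use these cells in (S5). By (S8), the two data distributions again agree. By Lemma S2, the targets differ by at least $cK^{-(\nu-1/2)}$.

*Sharpness.* Consider an equally spaced refinement with mesh $\delta$. With exact assays, $H_\delta$ is a function of the data, and $|\mathbb E(H_\delta Y)-\Psi|\le C\sqrt\delta$ by Lemma 3. In type II, replace the integral in (4) by its left Riemann sum. The error is
$$
\sum_iD(s_i)\int_{s_i}^{s_{i+1}}(s_{i+1}-s)\,d\{w(X(s))\}=O_*(\delta)
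$$
by Itô's formula. Exponentiating as in Lemma 3 gives a functional of the data distribution within $C\delta$ of $\Psi$. ∎

We also verify the claim about cumulative outcomes made after Theorem 1. In type II, keep the exposures and paths of $P_0$, and let $Y$ be a strictly increasing function of $\int_0^1w(X)\,ds$. With $\Lambda$ now the log likelihood ratio on $[0,1]$,
$$
\Psi-\Psi_F=\tfrac12\mathbb E_0^\circ\operatorname{Cov}\{e^\Lambda,Y\mid X(1)\}.
$$
Given $X(1)$, both variables are strictly monotone in that integral. The covariance therefore has a fixed sign, and its mean is zero only if $e^\Lambda$ is a function of $X(1)$. In that case (S9) would satisfy $\mathbb E_0^*\xi=\mathbb E_0^\circ(e^\Lambda\xi)=0$, a contradiction.

### S3.4 Proof of Corollary 1

Suppose the mechanism is of type I. The likelihood ratio of constant exposure $1$ to constant exposure $0$ on $[0,s]$ is
$$
\exp\{V(X(s))-V(X(0))-ws\}.
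$$
By positive recurrence, $V(X(s))$ is tight as $s\to\infty$ under both exposures. The ratio has mean one under exposure $0$, which forces $w\ge0$. Its reciprocal has mean one under exposure $1$, which forces $w\le0$.

Hence $e^{V(X(s))}$ is a positive martingale under exposure $0$, and it converges almost surely. A recurrent elliptic diffusion visits every ball at arbitrarily large times, so $V$ is constant. This gives $b_0=b_1$, a contradiction. Theorem 1 now applies. ∎

### S3.5 Lower bounds in Theorem 4

For any mechanism, use the populations of Section S3.2 with the constant $\xi=1/(4\sqrt n)$. The bound (S7) is then at most $1/4$, and the targets differ by $1/(8\sqrt n)$. Le Cam's two-point inequality gives $\mathcal R_n\ge cn^{-1/2}$.

Now let $\eta$ be of type III. Divide $[1/2,1]$ into equal cells of length $\delta$, and define $\xi$ by (S5) using all of them. For a subject with $A_0=a'$, conditional independence gives
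$$
\mathbb E\{\xi(X_i)\mid\mathcal G_r\}=\frac1{4e}\operatorname{Im}\prod_j\big(1+\mathrm i\sqrt\delta\,\hat S_{ij,r}\big).
$$
If assay $r$ falls in cell $j$ of subject $i$, only one factor changes. Thus
$$
\big|\mathbb E(\zeta_i\mid\mathcal G_r)-\mathbb E(\zeta_i\mid\mathcal G_{r-1})\big|\le C\sqrt\delta\,|\hat S_{ij,r}-\hat S_{ij,r-1}|.\tag{S10}
$$

Off $G_{ij}$, the right side is zero. On $G_{ij}$, the assayed value lies within $\alpha\sqrt\delta$ of the value at the left endpoint of the cell, which is $\mathcal G_0$-measurable. The mutual information between the piece and the assay, given $\mathcal G_{r-1}$, is at most the mean divergence of the assay law from any reference law. Take as reference the Gaussian error law centred at that endpoint value. The mutual information is then at most $C\alpha^2\delta$.

This mutual information is also the expected divergence of the updated conditional law of the piece from its previous conditional law. Since $|S_{ij}|\le2$ and $\alpha$ is fixed, Pinsker's inequality gives
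$$
\mathbb E\{(\hat S_{ij,r}-\hat S_{ij,r-1})^2\mid\mathcal G_{r-1}\}\le C\delta.\tag{S11}
$$

The bounded martingales $\mathbb E(\zeta_i\mid\mathcal G_r)$ start at zero. By (S10) and (S11), each assay adds at most $C\delta^2$ to the sum of their predictable quadratic variations. Jensen's inequality and (S7) therefore give
$$
\mathrm{KL}\big(P_0^{\mathcal D}\,\|\,P_\xi^{\mathcal D}\big)\le\sum_i\mathbb E\{\mathbb E(\zeta_i\mid\mathcal G_\infty)^2\}\le C\delta^2\,\mathbb E(\text{number of assays})\le C\kappa n\delta^2.
$$

Choose $\delta$ of order $n^{-1/2}$, with $1/(2\delta)$ an integer, so that this bound is at most $1/2$. The total variation distance between the two data distributions is then at most $1/2$, for every design within the budget. By Le Cam's inequality, (S6) and Lemma S2, every estimator satisfies
$$
\max_{P\in\{P_0,P_\xi\}}\mathbb E_P|\hat\psi-\Psi(P)|\ge\tfrac14|\Psi(P_\xi)-\Psi(P_0)|\ge c\sqrt\delta\ge cn^{-1/4}.
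$$
Both models have mechanism $\eta$, so the bound holds even when the mechanism is known. ∎
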